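\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Oscillatory State-Space Models Are Universal with Two Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Linear Oscillatory State-Space (LinOSS) block can approximate any causal continuous operator, provided that the number of its nonlinear neurons grows with the accuracy. We show that stacking removes this requirement. For $p$ input and $q$ output channels, three linear oscillator layers separated by a total of $p+q$ neurons are universal, with ReLU, tanh, GELU and other common activations. Scalar signals therefore need just two neurons. The count is optimal, and we determine all universal architectures: a stack with nonlinear layers of widths $w_1,\dots,w_L$ is universal if and only if $L\ge2$, $w_1\ge p$ and $w_L\ge q$. We also prove that $O(p+q)$ neurons and $m+O(p+q)$ oscillators can emulate any linear system with $2m$ states followed by any continuous readout. For $1$-Lipschitz operators and $1$-Lipschitz inputs on $[0,T]$, a fixed number of neurons and $m$ oscillators then give worst-case error $(1+o(1))pT/(4m)$. Additional neurons improve neither the rate nor the constant.
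\end{abstract}

\section{Introduction}
A state-space model alternates a linear recurrence in time with a nonlinearity that acts separately at each instant \citep{s4}. In the LinOSS model of \citet{linoss}, the recurrence is a bank of undamped harmonic oscillators. The main theorem of that work, Theorem 3.3, says that one such bank followed by one hidden layer of neurons approximates every causal continuous operator, uniformly on compact sets of inputs.

In its proof the oscillators only store the past. The operator itself is computed by a conventional neural network, whose size is unbounded as the tolerance decreases. The quantitative version due to \citet{huang} keeps this division of labor, and its bound calls for a number of neurons that is at least exponential in the number of oscillators. This raises the question of how much nonlinearity an oscillatory model really needs.

In this article, we show that the answer does not depend on the operator, the input set, the horizon or the tolerance. An oscillator bank can switch a neuron on and off and route its output through time, so that one neuron does the work of a whole layer. Our contributions are:
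\begin{itemize}
\item we prove that $p+q$ neurons suffice for universality, under the same hypotheses on the operator and the inputs as in \citet{linoss}.
\item we characterize the universal width profiles. In particular, no stack with fewer than $p+q$ neurons is universal, and neither is a single nonlinear layer of any fixed width.
\item we show that the readout of any LinOSS block, however wide, can be replaced by $O(p+q)$ neurons and $O(p+q)$ additional oscillators.
\item we deduce the optimal approximation rate in the number of oscillators, with the sharp constant for Lipschitz inputs, and attain it with a fixed number of neurons.
\end{itemize}

\section{The model}
A \emph{LinOSS layer} with $m$ oscillators maps a vector-valued signal $v$ on $[0,T]$ to
\begin{equation}\label{eq:layer}
(\cL v)(t)=Cy(t)+Dv(t)+c,\qquad y''=-Ay+Bv+b,\qquad y(0)=y'(0)=0,
\end{equation}
where $y(t)\in\R^m$ and $A$ is diagonal with nonnegative entries. All coefficients are constant in time. A \emph{stack} with widths $w_1,\dots,w_L\ge1$, where $L\ge1$, maps an input $u(t)\in\R^p$ to an output $z(t)\in\R^q$ by
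\begin{equation}\label{eq:stack}
h^0=u,\qquad h^l=\sigma(\cL_lh^{l-1})\quad(1\le l\le L),\qquad z=\cL_{L+1}h^L .
\end{equation}
Here $h^l(t)\in\R^{w_l}$ and $\sigma$ acts on each coordinate. The stack has $w_1+\dots+w_L$ \emph{neurons}, and its oscillators are counted over all layers. It consists of $L$ LinOSS blocks and a final linear layer, since the output matrix of a block can be absorbed into the next layer. The theorem of \citet{linoss} concerns $L=1$ with unrestricted $w_1$ and with no oscillators in $\cL_2$.

We call $\sigma$ \emph{admissible} if it is Lipschitz, has a horizontal asymptote at $-\infty$, and has a different straight line as its asymptote at $+\infty$. Examples are ReLU, tanh, GELU, SiLU, ELU, softplus and the logistic function.

\subsection{Motivation and background}
Solving \eqref{eq:layer} gives
\begin{equation}\label{eq:conv}
\cL v=Dv+k*v+\beta,\qquad (k*v)(t)=\int_0^tk(t-s)v(s)\,ds .
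\end{equation}
An oscillator of frequency $\lambda>0$ that is driven by $v$ contributes a multiple of $\sin\lambda t$ to $k$. One that is driven by the bias contributes a multiple of $1-\cos\lambda t$ to $\beta$. Hence the entries of $k$ and $\beta$ can be any finite sums of sines and of cosines, respectively.

The signal $\beta$ can keep a neuron saturated outside a collection of short time windows, each of which then acts as a separate unit. The weight from a window at time $s$ to a window of the next neuron at time $t$ is $k(t-s)$. If all these lags are distinct, the weights can be chosen independently. This argument fails at the output, which must be accurate at all times. There we encode weights by the lengths of the windows. Such weights are positive, and we prove that this restriction costs no approximation power.

\subsection{Comparison with related work}
The universality of a linear system with a nonlinear readout goes back at least to \citet{boyd}. It was proved for oscillators by \citet{lrm}, on whose work the theorem of \citet{linoss} rests, and it carries over to damped oscillators \citep{dlinoss}. Results for other state-space models appear in \citet{wang} and \citet{orvieto}. Sums of linear--nonlinear--linear cascades are universal as well \citep{palm,korenberg}. In all these results the number of nonlinear units is unbounded. The same is true of minimal-width theorems, where the depth grows \citep{hanin,song}.

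The closest quantitative result is Theorem 1 of \citet{huang}. For Lipschitz inputs and Lipschitz operators with some regularity in time, it uses $pM$ oscillators and a ReLU readout with $H$ hidden layers, and gives the error bound
\[
O\big((\log M)^2/M\big)+O\big(M^5H^{-1/(p(M+1)+1)}\big).
\]
By interleaving neurons and oscillators, Corollary \ref{cor:rate} removes the logarithms and the second term with a fixed number of neurons, and it comes with a matching lower bound.

Reusing one neuron in many time slots is an idea from delay-based reservoir computing \citep{appeltant}, which \citet{stelzer} extended to deep networks. Those systems are supplied with input masks or time-dependent feedback gains, and their outputs are read slot by slot. In \eqref{eq:stack} every coefficient is constant, and the output has to follow the target in real time. Static networks of fixed size can be universal if their activations are specially chosen \citep{maiorov,yarotsky}, and recurrent networks can trade running time for accuracy on static functions \citep{abadie}. Our results concern operators, standard activations and a fixed horizon. Further borrowed ideas are credited where they are used.

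\section{Theoretical insights}
We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the supremum norm of a signal. Let $C_0^p$ be the space of continuous $u:[0,T]\to\R^p$ with $u(0)=0$. An operator $\Phi:C_0^p\to C_0^q$ is \emph{causal} if $\Phi(u)(t)$ is determined by the restriction of $u$ to $[0,t]$.

\subsection{Universality with a fixed number of neurons}
A profile $(w_1,\dots,w_L)$ is \emph{universal} if, for every causal continuous $\Phi:C_0^p\to C_0^q$, every compact $K\subset C_0^p$ and every $\epsilon>0$, some stack with these widths satisfies
\[
\|\Phi(u)-z(u)\|\le\epsilon\qquad\text{for all }u\in K .
\]
As in \citet{linoss}, the number of oscillators may depend on $\Phi$, $K$ and $\epsilon$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be admissible. The profile $(w_1,\dots,w_L)$ is universal if and only if
\[
L\ge2,\qquad w_1\ge p,\qquad w_L\ge q .
\]
In particular, the least number of neurons in a universal stack is $p+q$. A universal profile remains universal if all layers have $D=0$ and all frequencies are integer multiples of $\pi/(2T)$.
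\end{theorem}

Sufficiency is proved in Appendix \ref{app:suff} by the window construction described above. Necessity is proved in Appendix \ref{app:nec} and holds for every continuous $\sigma$. The difficulty there is that the filters may become arbitrarily ill-conditioned as $\epsilon\to0$. For the conditions on $w_1$ and $w_L$, a trace identity shows that a filter with fewer outputs than inputs annihilates a signal of definite size and regularity. For $L=1$, an averaged second derivative of the model satisfies a polynomial identity in a convolution algebra. This identity survives uniform limits, and a suitable quadratic operator violates it.

\begin{remark}
The intermediate widths play no role, so even $(p,1,\dots,1,q)$ is universal. The proof for $L=1$ is unaffected by a linear filter that leads directly from the input to the output. For scalar signals, two neurons are therefore the minimum even if skip connections are allowed.
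\end{remark}

\subsection{The number of oscillators}
The construction behind Theorem \ref{thm:main} stores the weights of a large network in the kernels and biases, and so it uses many oscillators. A larger, but still fixed, number of neurons avoids this cost. We compare with an arbitrary linear time-varying system with a nonlinear readout,
\begin{equation}\label{eq:ltv}
x'=\mathsf A(t)x+\mathsf B(t)u+\mathsf b(t),\qquad x(0)=x_0,\qquad \Psi(u)(t)=F(t,x(t)).
\end{equation}
Here $x(t)\in\R^{2m}$, the coefficients are bounded and measurable, and $F:[0,T]\times\R^{2m}\to\R^q$ is continuous.

\begin{theorem}\label{thm:emul}
Let $\sigma$ be admissible. For every $\Psi$ of the form \eqref{eq:ltv}, every compact $K\subset C_0^p$ and every $\epsilon>0$, there is a stack with $L=5$, at most $16p+34q$ neurons and at most $m+8p+18q$ oscillators such that $\|\Psi(u)-z(u)\|\le\epsilon$ for all $u\in K$.
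\end{theorem}

The proof is in Appendix \ref{app:emul}. Each of $m$ fast oscillators holds two state variables in its complex amplitude. A circuit of fixed size reads these variables and evaluates the terms of a trigonometric expansion of $F$ one after another.

A LinOSS block with $m$ oscillators and a readout of any size has the form \eqref{eq:ltv}. Thus every approximant provided by \citet{linoss} can be replaced by one with a fixed number of neurons, at the cost of a fixed number of extra oscillators.

To obtain a rate, let $\omega$ be a continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0$, and put
\[
K_\omega=\{u\in C_0^p:\ |u(t)-u(s)|\le\omega(|t-s|)\text{ for all }s,t\}.
\]
Every compact subset of $C_0^p$ lies in such a set. Define
\[
\mathcal E_\omega(m,N)=\sup_\Phi\ \inf_z\ \sup_{u\in K_\omega}\|\Phi(u)-z(u)\| ,
\]
where $\Phi$ ranges over the causal $1$-Lipschitz operators $C_0^p\to C_0^q$, and $z$ over the stacks with at most $m$ oscillators and at most $N$ neurons.

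\begin{corollary}\label{cor:rate}
Let $\sigma$ be admissible, $16p+34q\le N\le\infty$ and $2m>17p+36q$. Then
\[
\frac12\,\omega\Big(\frac{pT}{2m+3p}\Big)\le\mathcal E_\omega(m,N)\le\omega\Big(\frac{pT}{4m-34p-72q}\Big).
\]
For $\omega(h)=h$, it follows that $\mathcal E_\omega(m,N)=(1+o(1))\,pT/(4m)$ as $m\to\infty$, uniformly in $N$.
\end{corollary}

\begin{proof}
For the upper bound, let $n=\lfloor2(m-8p-18q)/p\rfloor\ge1$ and split $[0,T]$ into intervals $I_1,\dots,I_n$ of length $h=T/n$. The $pn$ numbers $x(t)=(\int_{I_j\cap[0,t]}u)_{j\le n}$ form the state of a system \eqref{eq:ltv}. Suppose that $u,v\in K_\omega$ give the same state at time $t$. Then $u-v$ has integral zero over each $I_j\cap[0,t]$. Comparing $u-v$ with its mean and using Jensen's inequality gives $|u-v|\le2\omega(h/2)$ on $[0,t]$. Apply the Lipschitz bound to the two inputs held constant after time $t$. By causality,
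\[
|\Phi(u)(t)-\Phi(v)(t)|\le2\omega(h/2).
\]
Hence $\Phi(u)(t)$ is within $\omega(h/2)$ of a constant vector on each fiber of the continuous map $(u,t)\mapsto(t,x(t))$. Fix $\eta>0$. Since $K_\omega\times[0,T]$ is compact, the same vector is accurate to $\omega(h/2)+\eta$ on all nearby fibers. A partition of unity gives a continuous $F$ with $|\Phi(u)(t)-F(t,x(t))|\le\omega(h/2)+\eta$. Now apply Theorem \ref{thm:emul}, let $\eta\to0$, and note that $pn\ge2m-17p-36q$.

For the lower bound we use the antipodal argument of \citet{dhm}. Let $n=\lfloor2m/p\rfloor+1$, $h=T/(n+2)$ and $T'=T-h$. Split $[T',T]$ into $p$ intervals. On the $i$-th of them set $\Phi(u)(t)=u_i(r(t))e_1$, where $r$ moves continuously from $0$ to $T'$ and back. For $t\le T'$ set $\Phi(u)(t)=0$. This operator is linear, causal and $1$-Lipschitz.

Let $V$ be the space of continuous piecewise linear inputs with knots $jh$ that vanish at $0$ and on $[T',T]$. Its dimension is $pn>2m$. By concavity, its sphere $\|u\|=\omega(h)/2$ lies in $K_\omega$. The positions and velocities of all oscillators at time $T'$ define a continuous map from this sphere to $\R^{2m}$. By the Borsuk--Ulam theorem, some pair $u,-u$ has the same image, and hence the same output on $[T',T]$. The two targets differ there by $2\|u\|=\omega(h)$ in supremum norm. Finally, $h\ge pT/(2m+3p)$.
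\end{proof}

\section{Conclusion}
The number of neurons that a LinOSS stack needs for universality is exactly $p+q$. With $O(p+q)$ neurons it also attains the optimal rate in the number of oscillators. These are statements about expressivity in continuous time. The constructions use high frequencies and large weights, and Theorem \ref{thm:emul} relies on real parameters of unlimited precision, so we make no claim about training or coarse discretizations. We leave open whether exactly $p+q$ neurons can attain the rate of Corollary \ref{cor:rate}, and whether skip connections lower the minimum for vector-valued signals.

\begin{thebibliography}{99}\small
\bibitem[Abadie et~al.(2026)]{abadie} V.~Abadie, C.~Hutter, and H.~B\"olcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
\bibitem[Appeltant et~al.(2011)]{appeltant} L.~Appeltant et~al. Information processing using a single dynamical node as complex system. \emph{Nature Communications}, 2:468, 2011.
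\bibitem[Boshernitzan(1986)]{bosh} M.~Boshernitzan. Universal formulae and universal differential equations. \emph{Annals of Mathematics}, 124, 1986.
\bibitem[Boyd \& Chua(1985)]{boyd} S.~Boyd and L.~O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Transactions on Circuits and Systems}, 32, 1985.
\bibitem[Boyer et~al.(2025)]{dlinoss} J.~Boyer, T.~K. Rusch, and D.~Rus. Learning to dissipate energy in oscillatory state-space models. arXiv:2505.12171, 2025.
\bibitem[DeVore et~al.(1989)]{dhm} R.~DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63, 1989.
\bibitem[Gohberg \& Krein(1970)]{gk} I.~Gohberg and M.~G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.
\bibitem[Gu et~al.(2021)]{s4} A.~Gu, K.~Goel, and C.~R\'e. Efficiently modeling long sequences with structured state spaces. arXiv:2111.00396, 2021.
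\bibitem[Hanin \& Sellke(2017)]{hanin} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem[Huang et~al.(2025)]{huang} Z.~Huang, K.~M. Zuev, Y.~Xia, and M.~Beer. Upper approximation bounds for neural oscillators. arXiv:2512.01015, 2025.
\bibitem[Korenberg(1991)]{korenberg} M.~J. Korenberg. Parallel cascade identification and kernel estimation for nonlinear systems. \emph{Annals of Biomedical Engineering}, 19, 1991.
\bibitem[Lanthaler et~al.(2023)]{lrm} S.~Lanthaler, T.~K. Rusch, and S.~Mishra. Neural oscillators are universal. In \emph{NeurIPS}, 2023.
\bibitem[Leshno et~al.(1993)]{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
\bibitem[Maiorov \& Pinkus(1999)]{maiorov} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25, 1999.
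\bibitem[Orvieto et~al.(2024)]{orvieto} A.~Orvieto, S.~De, C.~Gulcehre, R.~Pascanu, and S.~L. Smith. Universality of linear recurrences followed by non-linear projections: finite-width guarantees and benefits of complex eigenvalues. In \emph{ICML}, 2024.
\bibitem[Palm(1979)]{palm} G.~Palm. On representation and approximation of nonlinear systems. Part II: Discrete time. \emph{Biological Cybernetics}, 34, 1979.
\bibitem[Pinkus(1999)]{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.
\bibitem[Rusch \& Rus(2025)]{linoss} T.~K. Rusch and D.~Rus. Oscillatory state-space models. In \emph{ICLR}, 2025. arXiv:2410.03943.
\bibitem[Song et~al.(2023)]{song} C.~Song, G.~Hwang, J.~Lee, and M.~Kang. Minimal width for universal property of deep RNN. \emph{Journal of Machine Learning Research}, 24, 2023.
\bibitem[Stelzer et~al.(2021)]{stelzer} F.~Stelzer, A.~R\"ohm, R.~Vicente, I.~Fischer, and S.~Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. \emph{Nature Communications}, 12:5164, 2021.
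\bibitem[Wang \& Xue(2023)]{wang} S.~Wang and B.~Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. In \emph{NeurIPS}, 2023.
\bibitem[Yarotsky(2021)]{yarotsky} D.~Yarotsky. Elementary superexpressive activations. In \emph{ICML}, 2021.
\bibitem[Zames \& Shneydor(1976)]{zames} G.~Zames and N.~A. Shneydor. Dither in nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 21, 1976.
\end{thebibliography}

\newpage
\appendix
\begin{center}
{\bf Supplementary Material}\\
Oscillatory State-Space Models Are Universal with Two Neurons
\end{center}

\section{Supplement to the theoretical insights}
We rescale time so that $T=1$. For admissible $\sigma$ we assume $\sigma(-\infty)=0$, since a constant added to $\sigma$ is absorbed by the biases of the next layer.

\subsection{Two density lemmas}
The first lemma is a standard fact about mean-periodic functions; see Section 3 of \citet{pinkus}.

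\begin{lemma}\label{lem:transl}
If $\sigma$ is admissible, the translates $\sigma(\cdot+b)$, $b\in\R$, span a dense subspace of $C(I)$ for every compact interval $I$.
\end{lemma}

\begin{proof}
Otherwise $\sigma*\mu=0$ on $\R$ for a nonzero compactly supported measure $\mu$. The tempered distribution $\hat\sigma$ is then supported on the real zeros of the entire function $\hat\mu$, which are isolated. Let $\xi$ be one of them, and let $\hat\psi\in C_c^\infty(\R)$ equal $1$ near $\xi$ and have no other such zero in its support. Then $(\sigma*\psi)(x)=P(x)e^{i\xi x}$ for a polynomial $P$. For $x\le0$ we have $|\sigma(x-y)|\le C(1+|y|)$, so dominated convergence gives $(\sigma*\psi)(x)\to0$ as $x\to-\infty$. Hence $P=0$. As $\xi$ was arbitrary, $\sigma=0$, a contradiction.
\end{proof}

A function on a compact cube $I^d$ is \emph{additive} if it has the form $g(x)=\sum_i\varphi_i(x_i)$ with continuous $\varphi_i$. The next lemma adapts the differentiation argument of \citet{leshno} to positive outer weights.

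\begin{lemma}\label{lem:cone}
Let $\sigma$ be continuous and not a polynomial. The finite sums $c+\sum_ra_r\sigma(g_r)$, with $c\in\R$, $a_r>0$ and $g_r$ additive, are dense in $C(I^d)$.
\end{lemma}

\begin{proof}
These sums form a convex cone. If it is not dense, the Hahn--Banach theorem gives a signed measure $\mu\ne0$ with $\int d\mu=0$ and $\int\sigma(g)\,d\mu\ge0$ for all additive $g$. The inequality persists when $\sigma$ is replaced by $\tilde\sigma=\sigma*\rho$ with $0\le\rho\in C_c^\infty(\R)$.

We show by induction on $k$ that $\mu$ annihilates every product of $k$ additive functions. This is true for $k=0$. Let $k\ge1$. Since $\sigma$ is not a polynomial, we can choose $\rho$ and $b$ with $\tilde\sigma^{(k)}(b)\ne0$. Expand $\int\tilde\sigma(b+\tau g)\,d\mu\ge0$ as $\tau\downarrow0$. The terms of order less than $k$ vanish, so
\begin{equation}\label{eq:sign}
\tilde\sigma^{(k)}(b)\int g^k\,d\mu\ge0\qquad\text{for all additive }g .
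\end{equation}
Given $g=\sum_i\varphi_i(x_i)$, put $g_s=\sum_is_i\varphi_i(x_i)$ for $s\in\{-1,1\}^d$. In the average of $g_s^k$ over $s$, only monomials with even exponents remain. Each is a product of at most $k/2<k$ functions of one variable, so its integral is zero. The numbers $\int g_s^k\,d\mu$ therefore sum to zero. By \eqref{eq:sign} they all vanish, and in particular $\int g^k\,d\mu=0$. Polarization completes the induction. Thus $\mu$ annihilates all polynomials, which contradicts $\mu\ne0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: sufficiency}\label{app:suff}
Surplus neurons can be given zero outgoing weights. We may therefore assume that $w_1=p$, that $w_L=q$, and that all other widths equal $1$.

\paragraph{Step 1: idealized stacks.}
It suffices to approximate $\Phi$ by a model of the form
\begin{equation}\label{eq:ideal}
g_1=u,\qquad h^l=\sigma(g_l+\beta_l),\qquad g_{l+1}=k_{l+1}*h^l,\qquad z=g_{L+1}+\beta_{L+1}.
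\end{equation}
Here the matrix kernels $k_l$ are continuous with $k_l(0)=0$, and $\beta_{L+1}$ is continuous. The entries of $\beta_1,\dots,\beta_L$ are step functions with values in $\R\cup\{-\infty\}$. A neuron outputs $0$ while its bias is $-\infty$.

To see this, recall from Fej\'er's theorem that the functions $\cos(j\pi t)$, $j\ge0$, span a dense subspace of $C([0,1])$. Likewise, the functions $\sin((j-\frac12)\pi t)$, $j\ge1$, span a dense subspace of $\{k\in C([0,1]):k(0)=0\}$. Choose sine sums $k_l^n\to k_l$ and cosine sums $\beta_{L+1}^n\to\beta_{L+1}$ uniformly. For $l\le L$ choose cosine sums with $\|\beta_l^n-\max(\beta_l,-n)\|_{L^1}\to0$. Let $k_1^n$ be a sine sum within $1/n$ of a continuous probability density that is supported in $[0,1/n]$ and vanishes at $0$. By \eqref{eq:conv}, these data define stacks with $D=0$ and with the required frequencies.

Since $K$ is equicontinuous and $u(0)=0$, we have $g_1^n=k_1^n*u\to u$ uniformly on $K\times[0,1]$. Suppose that $g_l^n\to g_l$ uniformly. As $g_l$ is bounded, $\sigma$ is Lipschitz and $\sigma(-\infty)=0$, we get $\sigma(g_l^n+\beta_l^n)\to h^l$ in $L^1$, uniformly on $K$. Hence $g_{l+1}^n\to g_{l+1}$ uniformly. By induction the outputs converge uniformly.

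\paragraph{Step 2: sampling.}
Let $\Delta=1/J$ and $t_j=j\Delta$. Let $\psi$ be the hat function with support $[0,2\Delta]$ and $\psi(\Delta)=1$. For $x\in(\R^p)^j$ define $F_j(x)=\Phi(v_x)(t_j)$, where $v_x$ linearly interpolates $0,x_1,\dots,x_j$ at $t_0,\dots,t_j$ and is constant afterwards. Each $F_j$ is continuous. We claim that
\begin{equation}\label{eq:sampled}
\sum_{j=1}^{J-1}\psi(t-t_j)\,F_j\big(u(t_1),\dots,u(t_j)\big)\longrightarrow\Phi(u)(t)
\end{equation}
uniformly on $K\times[0,1]$ as $J\to\infty$. Let $I_Ju$ be the piecewise linear interpolant of $u$. By causality, the $j$-th coefficient equals $\Phi(I_Ju)(t_j)$. Since $I_Ju\to u$ uniformly on the compact set $K$ and $\Phi$ is continuous, $\Phi(I_Ju)\to\Phi(u)$ uniformly on $K$. With the coefficients $\Phi(u)(t_j)$, the sum is the interpolant of $\Phi(u)$ delayed by $\Delta$. The claim now follows from the equicontinuity of $\Phi(K)\subset C_0^q$. Fix a large $J$.

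\paragraph{Step 3: a virtual network.}
Apply Lemma \ref{lem:cone} to each coordinate of each $F_j$, on a cube containing all sample vectors. Then apply Lemma \ref{lem:transl} to the univariate functions that occur. This gives a finite feedforward network with two hidden layers, whose units we call \emph{virtual}. Each virtual unit $\nu$ has a value $H_\nu$, a bias $b_\nu$, a time stamp $t_\nu$ and a channel.

A unit of the first layer has value $\sigma(u_i(t_j)+b_\nu)$, stamp $t_j$ and channel $i$. A unit of the last layer that serves the $i$-th coordinate of $F_j$ also receives stamp $t_j$ and channel $i$. If $L>2$, we insert $L-2$ layers before the last one. For each insertion, Lemma \ref{lem:transl} approximates every value $H_\mu$ of the preceding layer by a combination of new units $\sigma(H_\mu+b)$, which receive stamp $t_\mu$ and channel $1$.

Beyond the first layer we thus have
\[
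H_\nu=\sigma\Big(b_\nu+\sum_\mu W_{\nu\mu}H_\mu\Big),\qquad W_{\nu\mu}=0\ \text{ whenever }t_\mu>t_\nu,
\]
where $\mu$ ranges over the preceding layer. The $i$-th coordinate of the sum in \eqref{eq:sampled} is approximated, as accurately as we wish, by
\begin{equation}\label{eq:virtual}
\beta_{L+1,i}(t)+\sum_\nu a_\nu\,\psi(t-t_\nu)H_\nu,\qquad a_\nu>0 .
\end{equation}
This sum runs over the last-layer units of channel $i$. The continuous function $\beta_{L+1}$ collects the constants from Lemma \ref{lem:cone}. Put $a_\nu=1$ for the units of all other layers.

\paragraph{Step 4: folding the network into time.}
Let $0<\delta<\Delta/L$. Give each unit $\nu$ of layer $l$ a firing time
\[
s_\nu\in\big(t_\nu+(l-1)\delta,\ t_\nu+l\delta\big).
\]
By avoiding finitely many hyperplanes, we arrange that the firing times are distinct and that, for each pair of consecutive layers, the differences $s_\nu-s_\mu$ are distinct. If $W_{\nu\mu}\ne0$, then $s_\nu>s_\mu$. For $2\le l\le L$ there is consequently a continuous $\kappa_l:\R\to\R$, zero on $(-\infty,0]$, with
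\[
\kappa_l(s_\nu-s_\mu)=W_{\nu\mu}\qquad\text{for all $\nu$ in layer $l$ and $\mu$ in layer $l-1$.}
\]
For small $\eta>0$ the windows $U_\nu=[s_\nu,s_\nu+a_\nu\eta]$ are disjoint subsets of $[0,1]$. In \eqref{eq:ideal}, let the bias of neuron $i$ of layer $l$ equal $b_\nu$ on $U_\nu$ for each unit $\nu$ of that layer and channel, and $-\infty$ elsewhere. Let every entry of $k_l$ be $\kappa_l/\eta$ for $2\le l\le L$, and let $k_{L+1}$ be $\psi/\eta$ times the identity matrix.

Write $H_\nu^\delta$ for the virtual values obtained when each first-layer unit reads its input at $s_\nu$ instead of $t_\nu$. We claim that, as $\eta\to0$, the output of the neuron assigned to $\nu$ tends to $H_\nu^\delta$, uniformly for $t\in U_\nu$ and $u\in K$. For the first layer this follows from equicontinuity. If it holds for layer $l-1$, the argument of $\sigma$ on a window $U_\nu$ of layer $l$ is
\[
b_\nu+\sum_\mu\frac1\eta\int_{U_\mu}\kappa_l(t-s)\big(H_\mu^\delta+o(1)\big)\,ds
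=b_\nu+\sum_\mu W_{\nu\mu}H_\mu^\delta+o(1),
\]
which proves the claim. The same computation at the output gives
\[
z_i(t)\longrightarrow\beta_{L+1,i}(t)+\sum_\nu a_\nu\,\psi(t-s_\nu)H_\nu^\delta
\]
uniformly on $K\times[0,1]$. The virtual weights do not depend on $\delta$, so the right side tends uniformly to \eqref{eq:virtual} as $\delta\to0$. Choosing first $\delta$ and then $\eta$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}: necessity}\label{app:nec}
In this subsection $\sigma$ is any continuous function, and $L^2$ norms use the Euclidean norm $|\cdot|_2$. The trace computation below is a discrete use of the classical fact that the integration operator has a real part of rank one \citep{gk}.

\begin{lemma}\label{lem:kernel}
Let $\Lambda v=Dv+k*v$ map $n$ channels to $r<n$ channels, with $k$ continuous. There are $a\in L^2([0,1];\R^n)$ and an index $i$ such that
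\[
\Lambda a=0,\qquad\|a\|_{L^2}\le1,\qquad\int_0^1a_i\,dt\ge n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $J$ equal cells. Let $V$ be the space of functions $a$ that are constant on each cell and for which $\Lambda a$ has mean zero on each cell. Then $\dim V\ge(n-r)J\ge J$. The delay $S$ by one cell, with zero padding, is nilpotent and commutes with $\Lambda$, so it preserves $V$. Hence $M=I+2S+2S^2+\cdots$ has trace $\dim V$ on $V$. If $a$ has cell values $\alpha_1,\dots,\alpha_J$, then
\[
\langle Ma,a\rangle_{L^2}=\frac1J\Big|\sum_j\alpha_j\Big|_2^2=J\sum_{i=1}^n\langle a,e_i\rangle_{L^2}^2,
\]
where the unit vectors $e_i$ are regarded as constant functions. Let $\Pi$ be the orthogonal projection onto $V$. Summing over an orthonormal basis of $V$ gives
\[
\sum_i\|\Pi e_i\|_{L^2}^2=\frac{\dim V}{J}\ge1 .
\]
For some $i$, the unit vector $a^J=\Pi e_i/\|\Pi e_i\|_{L^2}$ therefore satisfies $\langle a^J,e_i\rangle\ge n^{-1/2}$. Along a subsequence, $i$ is fixed and $a^J$ converges weakly to some $a$. The functions $\Lambda a^J$ are bounded in $L^2$ and have mean zero on all cells, so they converge weakly to zero. Thus $\Lambda a=0$, and the two inequalities pass to the limit.
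\end{proof}

\paragraph{The case $w_1<p$.}
Let $K$ consist of the inputs with $|u(t)-u(s)|\le|t-s|^{1/2}$, and let $\Phi(u)(t)=|u(t)|e_1$. Given a stack, apply Lemma \ref{lem:kernel} to the linear part $\Lambda$ of $\cL_1$ and put $u(t)=\int_0^ta$. Then $u\in K$ and $|u(1)|\ge p^{-1/2}$. Integration commutes with $\Lambda$, so $\Lambda u=0$ and $z(u)=z(0)$. The error is at least $1/(2\sqrt p)$.

\paragraph{The case $w_L<q$.}
Choose a continuous $G:\R\to\R^q$ with $|G|_2\le1$, $G(0)=0$ and $G(i)=e_i$ for $1\le i\le q$. Let $\Phi(u)(t)=G(u_1(t))$, and let $K$ consist of the inputs $u^i(t)=i\min(1,16qt)e_1$, $0\le i\le q$. For $i\ge1$ we have $\|\Phi(u^i)-e_i\|_{L^2}\le1/(2\sqrt q)$.

Let $h\mapsto Dh+k*h$ be the linear part of $\cL_{L+1}$. Lemma \ref{lem:kernel}, applied to $D^\top$ and $k^\top$, gives $a$ and $i$. Put $\check a(t)=a(1-t)$. For every $h$,
\[
\langle\check a,Dh+k*h\rangle=\int_0^1(D^\top a+k^\top*a)(1-s)\cdot h(s)\,ds=0 .
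\]
Thus $\langle\check a,z(u^i)-z(0)\rangle=0$, whereas $\langle\check a,\Phi(u^i)-\Phi(0)\rangle\ge1/(2\sqrt q)$. A uniform error $\epsilon$ must satisfy $2\sqrt q\,\epsilon\ge1/(2\sqrt q)$, that is, $\epsilon\ge1/(4q)$.

\paragraph{The case $L=1$.}
Let $w=w_1$. By using only the first input and output channels, we may assume $p=q=1$.

\emph{A polynomial identity.} Put $d=6w$. The $d(d+1)/2$ polynomials
\begin{equation}\label{eq:param}
\sum_{j=1}^wX_{j,a+b}\,Y_{j,a}\,Y_{j,b},\qquad1\le a\le b\le d,
\end{equation}
involve at most $3dw<d(d+1)/2$ indeterminates, so they are algebraically dependent. Let $P\ne0$ be a real polynomial that vanishes identically when they are substituted into it. This identity holds in every commutative real algebra. We shall use it for finite signed measures on $[0,\infty)$ under convolution.

\emph{The target.} Choose $\delta>0$ with $4d\delta\deg P\le1$, distinct $\tau_1,\dots,\tau_d\in[0,\delta]$, and a nonzero smooth $\varphi\ge0$ on $\R$ supported in $[0,\delta]$. For a symmetric matrix $M$, define
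\[
\Phi(u)(t)=\frac12\sum_{i,l}M_{il}\,u(t-\tau_i)u(t-\tau_l),\qquad
Q(r,r')=\sum_{i,l}M_{il}\,\varphi(r-\tau_i)\varphi(r'-\tau_l),
\]
where $u=0$ at negative times. The operator $\Phi$ is causal and continuous. Denoting Laplace transforms by hats, we have
\[
\hat Q(a,b)=\hat\varphi(a)\hat\varphi(b)\sum_{i,l}M_{il}\,e^{-a\tau_i}e^{-b\tau_l}.
\]
The matrix $(e^{-a\tau_i})_{1\le a,i\le d}$ is invertible and $\hat\varphi(a)>0$. Hence $(\hat Q(a,b))_{1\le a,b\le d}$ can be any symmetric matrix. Fix $M$ so that
\begin{equation}\label{eq:nonzero}
P\big((\hat Q(a,b))_{a\le b}\big)\ne0 .
\end{equation}
Let $f_i(t)=i^{-2}\sin(i\pi t/2)$, and let $K$ be the compact set of all $u_\theta=\sum_{i\ge1}\theta_if_i$ with $|\theta_i|\le1$.

\emph{An averaged second derivative.} Suppose that for every $\epsilon>0$ some stack of width $w$ has error less than $\epsilon$ on $K$. By \eqref{eq:conv}, its output at time $1$ is
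\[
Z(u)=c+\sum_{j=1}^w\int_{[0,1]}\sigma\big((\Lambda_ju+\beta_j)(1-\tau)\big)\,d\mu_j(\tau),
\]
with finite signed measures $\mu_j$ and $\Lambda_ju=D_ju+k_j*u$. The arguments of $\sigma$ are bounded on $K$. We may thus replace $\sigma$ by a smooth function and keep the error below $\epsilon$. Then $R(u)=Z(u)-\Phi(u)(1)$ is twice continuously differentiable, and $|R|\le\epsilon$ on $K$.

Let the $\theta_i$ be independent with a fixed smooth density supported in $[-1,1]$. Two integrations by parts, in $\theta_i$ and $\theta_l$, give
\[
\big|\E\,R''(u_\theta)[f_i,f_l]\big|\le C\epsilon\qquad\text{for all }i,l.
\]
Here and below, $C$ is independent of the stack and of $\epsilon$. For $r\in[0,1]$ put $v_r(t)=\varphi(t-1+r)$. This function is smooth on $\R$ and supported in $[0,2]$, so its sine coefficients on $[0,2]$ are $O(i^{-4})$ uniformly in $r$. Hence $v_r=\sum_ic_i(r)f_i$ with $\sum_i|c_i(r)|\le C$. The second derivative of $u\mapsto\Phi(u)(1)$ in the directions $v_r,v_{r'}$ is $Q(r,r')$. Therefore $G(r,r')=\E\,Z''(u_\theta)[v_r,v_{r'}]$ satisfies
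\begin{equation}\label{eq:close}
|G-Q|\le C\epsilon\qquad\text{on }[0,1]^2 .
\end{equation}
Let $g_j=\Lambda_j\varphi$ on $[0,1]$ and $g_j=0$ elsewhere. Time invariance gives $(\Lambda_jv_r)(1-\tau)=g_j(r-\tau)$, so
\begin{equation}\label{eq:hess}
G(r,r')=\sum_{j=1}^w\int_{[0,1]}g_j(r-\tau)\,g_j(r'-\tau)\,d\nu_j(\tau),
\end{equation}
where $d\nu_j(\tau)=\E\,\sigma''\big((\Lambda_ju_\theta+\beta_j)(1-\tau)\big)\,d\mu_j(\tau)$. We use \eqref{eq:hess} to define $G$ on all of $[0,\infty)^2$.

\emph{Passing to the limit.} Let $G_{ab}$ and $Q_{ab}$ be the images of the measures $G\,dr\,dr'$ and $Q\,dr\,dr'$ under $(r,r')\mapsto ar+br'$. Write $\nu^{[a]}$ for the image of a measure $\nu$ under multiplication by $a$, and identify $g_j$ with $g_j\,dr$. By \eqref{eq:hess},
\[
G_{ab}=\sum_{j=1}^w\nu_j^{[a+b]}*g_j^{[a]}*g_j^{[b]} .
\]
This has the form \eqref{eq:param}, so $P((G_{ab}))=0$ in the convolution algebra.

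Since $a,b\ge1$, estimate \eqref{eq:close} shows that $G_{ab}-Q_{ab}$ has total variation at most $C\epsilon$ on $[0,1]$. The restriction of a convolution to $[0,1]$ depends only on the restrictions of its factors, and is continuous in total variation. Letting $\epsilon\to0$, we find that $P((Q_{ab}))$ vanishes on $[0,1]$. Each $Q_{ab}$ is supported in $[0,4d\delta]$, so $P((Q_{ab}))$ is supported in $[0,1]$ and is the zero measure. Integration against $e^{-s}$ turns convolutions into products and sends $Q_{ab}$ to $\hat Q(a,b)$. This contradicts \eqref{eq:nonzero}, and Theorem \ref{thm:main} is proved. \qed

\subsection{Proof of Theorem \ref{thm:emul}}\label{app:emul}
We first allow skip connections and remove them at the end. The construction has three components.

The first produces an arbitrary waveform at a fixed cost. Integrating a train of pulses with equidistributed heights is an idea found in \citet{bosh}, and \citet{yarotsky} stores function values in an irrational winding. The point here is that oscillators can supply rationally independent pulse times.

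\begin{lemma}\label{lem:wave}
Every $\beta\in C([0,1])$ is a uniform limit of outputs of input-free networks with four oscillators and five neurons, of which four lie in a first layer and one in a second.
\end{lemma}

\begin{proof}
\emph{Pulse times.} The function $Q(t)=\cos t\,\cos(n\pi t)$ is a sum of two cosines, so two oscillators generate it. It has simple zeros at $\zeta_j=(j-\frac12)/n$, $0\le j\le n+1$, all of which lie in $(-\pi/2,\pi/2)$. On $(\zeta_j,\zeta_{j+1})$ the function $\log|Q|$ is strictly concave, so $Q$ has exactly one critical point $s_j$ there. The values $v_j=Q(s_j)$ alternate in sign. Moreover $|v_0|>\dots>|v_n|$, because $\cos(t+1/n)<\cos t$ for $\zeta_0<t<\zeta_n$.

For $1\le j\le n$, let $t_j(c)$ be the inverse of $Q$ on $(s_{j-1},s_j)$. It is real analytic for $|c|<|v_j|$. Suppose that $\sum_{j\le J}n_jt_j(c)$ vanishes identically near $c=0$, with integers $n_j$ and $n_J\ne0$. Then it vanishes for all $|c|<|v_J|$. As $c\to v_J$, the derivative of $t_J$ is unbounded, while those of $t_1,\dots,t_{J-1}$ stay bounded. This is impossible. By analyticity, each nontrivial integer relation holds for at most countably many small $c$.

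We can therefore fix a small $c$ for which the numbers $t_j=t_j(c)$ are linearly independent over $\mathbb Q$ and are exactly the solutions of $Q=c$ in $[0,1]$. They are interior points, and they divide $[0,1]$ into intervals of length at most $3/n$. Since $n$ is arbitrary, it suffices to approximate functions of the form $a_0+\sum_ja_j(t-t_j)_+$.

\emph{Pulse heights.} Choose $R$ such that $\sigma([-R,R])$ has an interior point $\sigma_0$. By Kronecker's theorem, the vectors $(\lambda t_j)_j$, $\lambda>0$, are dense modulo $2\pi$. Hence we can choose a gain $\Gamma$ and then a frequency $\lambda$ so that the numbers
\[
\tilde a_j=\Gamma\,\frac{\sigma(R\cos\lambda t_j)-\sigma_0}{|Q'(t_j)|}
\]
are as close to the $a_j$ as we wish. A third oscillator generates $\cos\lambda t$.

\emph{The network.} By admissibility, a multiple of $\sigma$ or of $\sigma(\cdot+1)-\sigma$ is a bounded function $H$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Four neurons compute
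\[
\chi=H\big(M(Q-c+\delta)\big)-H\big(M(Q-c-\delta)\big),
\]
and a fifth gives $f=\sigma\big(R\cos\lambda t-M'(1-\chi)\big)-\sigma_0\chi$. As $M\to\infty$ and then $M'\to\infty$, the function $f$ converges in $L^1$ to
\[
\big(\sigma(R\cos\lambda t)-\sigma_0\big)\mathbf 1_{\{|Q-c|<\delta\}} .
\]
Drive a fourth oscillator, of frequency zero, by $\Gamma f/(2\delta)$. Its kernel is $(t-s)_+$. For small $\delta$, the set $\{|Q-c|<\delta\}$ consists of intervals around the $t_j$ of lengths $(2+o(1))\delta/|Q'(t_j)|$. Letting $\delta\to0$ after the other two limits, we see that the response converges uniformly to $\sum_j\tilde a_j(t-t_j)_+$. The output bias supplies $a_0$.
\end{proof}

From now on a \emph{signal} is a bounded scalar function of $(u,t)\in K\times[0,1]$ that is measurable in $t$, and $\|\cdot\|$ is its supremum over both variables. We also use the weaker seminorm
\[
\|f\|_*=\sup_{u\in K,\ t\in[0,1]}\Big|\int_0^tf(u,s)\,ds\Big| .
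\]
If $k$ is a sum of sines, integration by parts gives
\begin{equation}\label{eq:weak}
\|k*f\|\le\|k'\|_{L^1}\|f\|_* .
\end{equation}
If $f$ is a continuous signal and $\gamma$ is bounded, measurable and periodic with mean $\bar\gamma$, then
\begin{equation}\label{eq:avg}
\big\|(\gamma(\Omega\,\cdot)-\bar\gamma)f\big\|_*\to0\qquad\text{as }\Omega\to\infty .
\end{equation}
This follows by splitting the integral into periods and using the uniform continuity of $f$.

The second component reshapes the activation by a rapidly varying bias. This is the dither principle of control theory \citep{zames}.

\begin{lemma}\label{lem:dither}
Let $v$ be a continuous signal and let $G:[0,1]\times\R\to\R$ be continuous. For every $\eta>0$ there are $\Gamma>0$ and $\beta^\pm\in C([0,1])$ with
\[
\big\|\Gamma\sigma(v+\beta^+)-\Gamma\sigma(v+\beta^-)-G(t,v)\big\|_*<\eta .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:transl} and a partition of unity in $t$, we may assume that $G(t,v)=\sum_ra_r(t)\sigma(v+b_r)$ is a finite sum with continuous $a_r$. Let $\Gamma>\sum_r\|a_r\|$ and divide $[0,1]$ into $J$ equal cells. On the cell starting at $s$, let $\beta^\pm$ equal $b_r$ for a fraction $\max(\pm a_r(s),0)/\Gamma$ of the time, for each $r$, and $-\infty$ for the remaining time. By uniform continuity, the integral of the error over a full cell is $o(1/J)$, uniformly in the cell and in $u$. Over part of a cell it is $O(1/J)$. Fix a large $J$, replace $-\infty$ by a large negative number, and approximate $\beta^\pm$ in $L^1$ by continuous functions.
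\end{proof}

We call these two neurons a \emph{dither unit} for $G$. Once its parameters are fixed, its output is Lipschitz in $v$ and $\beta^\pm$ for the supremum norm, so it tolerates small errors in them.

The third component converts weak approximation into uniform approximation.

\begin{lemma}\label{lem:smooth}
Let $f$ and $\partial_tf$ be continuous signals, with $f(u,0)=f_0$ independent of $u$. For every $\eta>0$ there are a layer $\cL$ with one oscillator and a number $\eta'>0$ such that $\|g-f\|_*<\eta'$ implies $\|\cL g-f\|<\eta$.
\end{lemma}

\begin{proof}
Let $(\cL g)(t)=f_0+\lambda\int_0^t\sin(\lambda(t-s))(g(s)-f_0)\,ds$. Integration by parts gives
\[
(\cL f-f)(t)=-\int_0^t\cos(\lambda(t-s))\,\partial_sf(s)\,ds ,
\]
which tends to zero uniformly as $\lambda\to\infty$, by \eqref{eq:avg}. Fix a large $\lambda$ and apply \eqref{eq:weak} to $g-f$.
\end{proof}

We call this layer a \emph{smoother} for $f$.

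\begin{proof}[Proof of Theorem \ref{thm:emul}]
\emph{Reduction.} By variation of constants, the state of \eqref{eq:ltv} is a continuous function of $t$ and of $\int_0^tU(s)^{-1}\mathsf B(s)u(s)\,ds$, where $U$ is a fundamental matrix. We absorb this function into $F$ and identify $\R^{2m}$ with $\C^m$. After an approximation in $L^1$, we may assume that
\[
x_j(t)=\int_0^t\kappa_j(s)\cdot u(s)\,ds,\qquad\kappa_j\in C([0,1];\C^p),\quad1\le j\le m .
\]
Consider one output coordinate $f$. By the Stone--Weierstrass theorem we may also assume that
\[
f(t)=\frac1R\sum_{r=1}^Ra_r\cos\Big(\re\sum_j\overline{\xi_{r,j}}\,x_j(t)+b_r(t)\Big),
\]
with $a_r\in\R$, $\xi_r\in\C^m$ and affine functions $b_r$. Then $f$ satisfies the hypotheses of Lemma \ref{lem:smooth}.

\emph{Evaluating the terms in turn.} Let $(a(t),b(t),\xi(t))$ cycle rapidly through the $R$ triples $(a_r,b_r(t),\xi_r)$, spending equal time on each, and put
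\[
S(t)=\re\sum_j\overline{\xi_j(t)}\,x_j(t).
\]
By \eqref{eq:avg}, the quantity
\begin{equation}\label{eq:cycle}
\|a\cos(S+b)-f\|_*
\end{equation}
can be made arbitrarily small. It stays small when $a,b,\xi$ are replaced by sufficiently fine mollifications. After this replacement, $S$ also satisfies the hypotheses of Lemma \ref{lem:smooth}.

\emph{Storing and reading the state.} For $\Omega>0$ define
\[
c(t)=2\re\sum_j\kappa_j(t)e^{\mathrm ij\Omega t}\in\R^p,\qquad
X(t)=\sum_{j=1}^m\int_0^t\sin\big(j\Omega(t-s)\big)\,c(s)\cdot u(s)\,ds .
\]
Thus $X$ is the scalar output of $m$ oscillators driven by $c\cdot u$. By \eqref{eq:avg}, the integral $\int_0^te^{-\mathrm ij\Omega s}\,c\cdot u\,ds$ tends to $x_j(t)$ uniformly as $\Omega\to\infty$. Hence
\[
X(t)=\im\sum_jx_j(t)e^{\mathrm ij\Omega t}+o(1)
\]
uniformly on $K\times[0,1]$. Let $\rho(t)=2\im\sum_j\xi_j(t)e^{\mathrm ij\Omega t}$, which is bounded independently of $\Omega$. For $j,l\ge1$, the mean over $\theta$ of $2\im(\xi e^{\mathrm ij\theta})\im(xe^{\mathrm il\theta})$ is $\re(\bar\xi x)$ if $j=l$ and zero otherwise. Another application of \eqref{eq:avg} gives
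\begin{equation}\label{eq:demod}
\|\rho X-S\|_*\to0\qquad\text{as }\Omega\to\infty .
\end{equation}

\emph{Assembly.} The network has three stages. The first is shared, and the other two are repeated for each of the $q$ outputs.
\begin{enumerate}
\item Dither units for the $p$ products $c_i(t)u_i$ feed their sum to the $m$ oscillators, which return an approximation of $X$.
\item A dither unit for $\rho(t)X$ feeds a smoother for $S$.
\item A dither unit for $a(t)\cos(S+b(t))$ feeds a smoother for $f$.
\end{enumerate}
The parameters are chosen backwards. First fix the smoothers for $f$, which determines a tolerance in $\|\cdot\|_*$ for their inputs. Meet it by choosing $a,b,\xi$ as in \eqref{eq:cycle} and then the dither units of stage 3. These units tolerate a positive uniform error in $S$, and we fix the smoothers for $S$ accordingly. Meet their tolerances by choosing one $\Omega$ for all outputs, using \eqref{eq:demod}, and then the dither units of stage 2. These tolerate a positive uniform error in $X$. By \eqref{eq:weak}, sufficiently accurate dither units in stage 1 keep the error below that level. Finally, use Lemma \ref{lem:wave} to generate the $2(p+2q)$ biases of the dither units with sufficient accuracy.

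\emph{Counting.} The generators work in parallel in nonlinear layers 1 and 2, and their integrating oscillators lie in $\cL_3$. The three stages occupy nonlinear layers 3, 4 and 5. The number of oscillators is
\[
m+4\cdot2(p+2q)+2q=m+8p+18q ,
\]
and the number of neurons so far is $(2+2\cdot5)(p+2q)=12p+24q$.

It remains to remove the skip connections. Being Lipschitz and nonconstant, $\sigma$ has a nonzero derivative at some point $s_0$. As $\tau\to0$,
\[
\frac{\sigma(s_0+\tau v)-\sigma(s_0)}{\tau\sigma'(s_0)}\to v
\]
uniformly for bounded $v$. One extra neuron, connected through the matrices $D$, therefore carries a scalar signal across a layer with arbitrarily small error. We need $2p$ such neurons to carry $u$ across layers 1 and 2, and $2(p+2q)$ to carry the signals $\chi$ of the generators across layer 2. Another $4q+2q$ carry the biases of stages 2 and 3 across layers 3 and 4. The total is $16p+34q$.
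\end{proof}

\end{document}
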